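# A secant heavy-ball method attains Polyak's local rate given only the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive heavy-ball (HB) method of Saab, Phoha, Zhu and Ray feeds Polyak's formulas with curvature estimates computed from the last two iterates and gradients. We determine how fast a continuous rule of this kind can be on quadratics, in the worst case, when it may be tuned to the condition number $\kappa$. For $\kappa\ge7$ and every safety factor $\gamma\ge1$, the original rule has worst-case rate at least $1-2/(\kappa-2)$, essentially that of gradient descent. We set $\gamma=1$ and change one line of the algorithm, using an upper bound $K$ on $\kappa$. The resulting method has asymptotic rate at most $(\sqrt K-1)/(\sqrt K+1)$ in every finite dimension. This holds from every starting pair on strongly convex quadratics, and locally near nondegenerate minimizers of $C^2$ functions. For $K=\kappa$ it is Polyak's rate, which no continuous rule of this kind can improve. On quadratics, under a condition on the start and for $K\ge\kappa+1$, we also prove an accelerated non-asymptotic bound. Finally, with any fixed $\gamma\ne1$ outside an explicit sequence, the modified method diverges on a three-dimensional quadratic once $K=\kappa$ is large.

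**Keywords** Polyak heavy-ball · Barzilai–Borwein step-size · Acceleration · Lower bounds

## 1 Introduction

First-order methods have cheap iterations, but their speed depends on hyper-parameters that encode the curvature of the objective. The HB method (Polyak, 1964) has two of them:

$$x_{k+1}=x_k-\alpha_k\nabla f(x_k)+\beta_k(x_k-x_{k-1}).\tag{1}$$

Let $\mu>0$ and $L$ be the extreme eigenvalues of the Hessian at the minimizer $x^*$, and let $\kappa=L/\mu$. Polyak's choice is

$$\alpha_k=\frac{4}{\big(\sqrt{\hat L_k}+\sqrt{\hat\mu_k}\big)^2},\qquad \beta_k=\left(\frac{\sqrt{\hat L_k}-\sqrt{\hat\mu_k}}{\sqrt{\hat L_k}+\sqrt{\hat\mu_k}}\right)^2\tag{2}$$

with $\hat L_k=L$ and $\hat\mu_k=\mu$. It gives the rate $\rho_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, globally on quadratics and locally on $C^2$ functions.

Since $L$ and $\mu$ are rarely known, Saab et al. (2022) estimate them anew at each iteration. With $\Delta x_k=x_k-x_{k-1}$ and $h_k=\nabla f(x_k)-\nabla f(x_{k-1})$, they take

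$$\hat L_k=\gamma\frac{\|h_k\|}{\|\Delta x_k\|},\qquad \hat\mu_k=\frac{\|h_k-\hat L_k\Delta x_k\|}{\|\Delta x_k\|}.\tag{3}$$

The only hyper-parameter is the dimensionless safety factor $\gamma\ge1$. They establish global linear convergence on smooth strongly convex functions when $\gamma$ exceeds a threshold of at least $4\kappa$. The contraction factor in their proof is $1-1/((\gamma+1)\kappa)$, far from $\rho_*$.

This paper asks whether estimates that use only the latest pair $(\Delta x_k,h_k)$, together with one dimensionless hyper-parameter, can recover Polyak's rate. We show that (3) cannot and that a simpler rule can.

### 1.1 Related work

#### 1.1.1 Convergence analysis of HB with constant hyper-parameters

Polyak's tuning can cycle on smooth strongly convex functions (Lessard et al., 2016). No constant tuning accelerates on that whole class (Goujaud et al., 2023), and the best rate there is $1-(8+o(1))/\kappa$ (Hernanz, 2026). We therefore work in the setting of Polyak's theorem: quadratics, and neighborhoods of nondegenerate minimizers.

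#### 1.1.2 Convergence analysis of secant step-sizes

The quotient $\|\Delta x_k\|/\|h_k\|$ is the geometric mean of the two step-sizes of Barzilai and Borwein (1988), abbreviated BB, and was studied by Dai et al. (2015). Without momentum, the BB method converges on strongly convex quadratics (Raydan, 1993), and does so R-linearly (Dai & Liao, 2002). Li and Sun (2021) proved the rate $1-1/\kappa$ and gave an orbit with rate $(\kappa-1)/(\kappa+1)$.

The closest result to ours is that of Yang and Yuan (2026). They prove that $(\kappa-1)/(\kappa+1)$ is the exact worst-case rate of either BB rule on quadratics, and extend the bound locally to nonlinear problems. Like them, we argue through the extreme eigenvalues that remain active in a limiting orbit. Their analysis uses the fact that each step multiplies each eigencomponent by a scalar determined by the step-size. This is no longer true with momentum.

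#### 1.1.3 Convergence analysis of adaptive momentum methods

Other forms of adaptive acceleration use more information or more state. Conjugate gradients (Hestenes & Stiefel, 1952) use exact line searches, and the HB method of Goujaud et al. (2022) uses the optimal value. Both terminate finitely on quadratics, where they are faster than our method.

Adaptive Chebyshev iteration (Hageman & Young, 1981) and the methods of Cavalcanti et al. (2025) and Hu et al. (2026) update spectral estimates along the run. Sun et al. (2021) adapt the momentum while the step-size is supplied. Malitsky and Mishchenko (2020) and Li and Lan (2023) use secant estimates but limit how fast the step-size may grow. To our knowledge, no accelerated worst-case rate in general dimension has been published for HB with a fixed multiple of an unsafeguarded BB step-size.

### 1.2 Contributions

- We show that rule (3) has worst-case rate at least $1-2/(\kappa-2)$ on a two-dimensional quadratic, for all $\gamma\ge1$ and $\kappa\ge7$. No continuous secant rule has a worst-case rate below $\rho_*$ there (Proposition 1).
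- Our main result is a secant rule that attains $\rho_*$ when given $\kappa$. It does so in every finite dimension, globally on quadratics and locally on $C^2$ functions (Theorem 1).
- On quadratics, for $K\ge\kappa+1$ and starts with a component of relative size $\tau$ and suitable sign along a top eigenvector, we prove that $O\big(\sqrt K\,[\log(1/\epsilon)+\log^2(K/\tau)]\big)$ iterations suffice. The constant is absolute, and $\hat L_k\to L$ (Theorem 2).
- We show that any fixed safety factor $\gamma\ne1$ outside $\{\sec^2(\pi/j):j\ge3\}$ makes the new method diverge on some quadratic when $K=\kappa$ is large (Theorem 3).

## 2 Proposed adaptive HB method

Choose $K>1$ and replace (3) by

$$\hat L_k=\ell_k:=\frac{\|h_k\|}{\|\Delta x_k\|},\qquad \hat\mu_k=\frac{\hat L_k}{K}.\tag{4}$$

Then (2) becomes

$$\alpha_k=\frac{(1+\rho)^2}{\hat L_k},\qquad\beta_k=\rho^2,\qquad \rho:=\frac{\sqrt K-1}{\sqrt K+1}.\tag{5}$$

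**Algorithm 1** Secant heavy-ball

> Choose $K>1$ and $x_{-1}\ne x_0$
> **for** $k=0,1,2,\dots$ **do**
> &emsp; $\ell_k\leftarrow\|h_k\|/\|\Delta x_k\|$ (if $\Delta x_k=0$, keep $\ell_k\leftarrow\ell_{k-1}$)
> &emsp; $x_{k+1}\leftarrow x_k-(1+\rho)^2\ell_k^{-1}\nabla f(x_k)+\rho^2\Delta x_k$
> **end for**

The method uses one gradient per iteration and no function values. It is unchanged when $f$ is multiplied by a positive constant.

The idea is that on a quadratic $\ell_k$ never exceeds $L$. The top eigencomponent is then critically damped or overdamped, and typically settles into alternating signs, so it stays visible in $\Delta x_k$. Whenever $\ell_k$ is too small, that component is amplified more than the others, which corrects the estimate. The optimizer thus doubles as a power iteration with momentum (compare Xu et al., 2018). The analogy with power iteration was also the motivation of Saab et al. for (3).

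**Remark 1** Theorems 1 and 2 hold, and are proved, for any choice of $\ell_k$ that satisfies

$$\langle\Delta x_k,h_k\rangle\le\ell_k\|\Delta x_k\|^2,\qquad \ell_k\langle\Delta x_k,h_k\rangle\le\|h_k\|^2,\tag{6}$$

with the same convention when $\Delta x_k=0$. This covers (4), both BB quotients, and arbitrary switching between them.

## 3 Convergence for quadratic and locally strongly convex objective functions

**Definition 1** The *rate* of a run is $\limsup_k\|x_k-x^*\|^{1/k}$. The *worst-case rate* of a method on a quadratic is the supremum of this quantity over the starting pairs $x_{-1}\ne x_0$ for which the run is defined.

**Definition 2** A *continuous secant rule* chooses $\alpha_k>0$ and $\beta_k\ge0$ as fixed continuous functions of $\|h_k\|/\|\Delta x_k\|$ and $\langle\Delta x_k,h_k\rangle/\|\Delta x_k\|^2$. The functions may be designed with knowledge of $L$ and $\mu$.

Both (3) and (4) define such rules. We first bound what they can achieve.

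**Proposition 1** *Let $f(x)=\frac12x^THx$ with $H=\operatorname{diag}(\mu,L)$ and $0<\mu<L$.*

*(P1) Every continuous secant rule has worst-case rate at least $\rho_*$ on $f$.*

*(P2) If $\kappa\ge7$, then for every $\gamma\ge1$ the rule (2)–(3) has worst-case rate at least $1-2/(\kappa-2)$ on $f$.*

**Theorem 1** *Suppose that $f$ is $C^2$ near $x^*\in\mathbb R^d$, that $\nabla f(x^*)=0$, and that $\nabla^2f(x^*)$ is positive definite with condition number $\kappa\le K$. For every $q\in(\rho,1)$ there are $C,r>0$, depending only on $f$, $K$ and $q$, with the following property. If $D:=\max\{\|x_0-x^*\|,\|x_{-1}-x^*\|\}\le r$, then Algorithm 1 satisfies*

$$\|x_k-x^*\|\le Cq^kD\qquad\text{for all }k\ge0.\tag{7}$$

*If $f$ is quadratic, then (7) holds for every starting pair, and the worst-case rate is exactly $\rho$.*

For $K=\kappa$, Theorem 1 matches (P1). Hence $\rho_*$ is the best worst-case rate of a continuous secant rule over quadratics of condition number $\kappa$, in each dimension $d\ge2$.

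The constant in (7) comes from a compactness argument. The next theorem controls it.

**Theorem 2** *Let $f$ be a strongly convex quadratic and let $K\ge\kappa+1$. Suppose that for some unit eigenvector $e_L$ of its largest eigenvalue $L$ and some $\tau\in(0,1]$,*

$$\langle x_0-x^*,e_L\rangle\ge\tau D,\qquad\langle x_{-1}-x^*,e_L\rangle\ge0.\tag{8}$$

*Then $\ell_k\to L$, and with an absolute constant $C$,*

$$\|x_N-x^*\|\le\rho^N\exp\big(C\log^2(NK/\tau)\big)\,D\qquad\text{for all }N\ge1.\tag{9}$$

*In particular, $\|x_N-x^*\|\le\epsilon D$ after $O\big(\sqrt K\,[\log(1/\epsilon)+\log^2(K/\tau)]\big)$ iterations.*

The proofs are in the appendix.

Theorem 2 needs no spectral gap, and (8) resembles the usual requirement of the power method. For example, fix $x_{-1}$, orient $e_L$ so that the second inequality holds, and let $x_0-x_{-1}\sim\mathcal N(0,\sigma^2I/d)$. With probability above $0.3$, condition (8) holds with $\tau=\sigma/(2D\sqrt d)$. The dimension then enters only through a logarithm.

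## 4 Adaptive HB with a safety factor

Algorithm 1 underestimates $L$, so inflating the estimate as in (3) may seem prudent. Consider (5) with

$$\hat L_k=\gamma\,\|h_k\|/\|\Delta x_k\|.\tag{10}$$

**Theorem 3** *Let $\gamma>0$, with $\gamma\ne1$ and $\gamma\notin\{\sec^2(\pi/j):j=3,4,\dots\}$. For all sufficiently large $\kappa$, the method (1), (5), (10) with $K=\kappa$ has a run of rate greater than one on the quadratic with Hessian $\operatorname{diag}(1/\kappa,1/\kappa,1)$.*

The proof is in the appendix. For $\gamma>1$ the top component is underdamped and can nearly come to rest while far from zero. At that moment the estimator sees too little curvature, and the next step is too long.

## 5 Results and discussion

### 5.1 Positive-definite quadratic function

Saab et al. test (3) on the Hessian $\begin{pmatrix}99&1\\1&1\end{pmatrix}$, for which $\kappa\approx100.03$. With $\gamma=1.8$ they report a run that beats Polyak's rate $0.818$. By (P2), for every $\gamma\ge1$ the same problem has a run of rate at least $0.979$. By Theorem 1, every run of Algorithm 1 with $K=\kappa$ has rate at most $\rho_*\approx0.818$.

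### 5.2 A divergent pattern

Take $\gamma=8/3$ in Theorem 3 and let $\kappa\to\infty$. The momentum tends to one. Along the constructed run the step-sizes alternate between approximately $3$ and $3/2$, and the top coordinate approximately follows $1,1,-2,-2,4,4,\dots$. Either step-size would be stable if held constant.

### 5.3 Limits of the results

We do not claim global convergence on non-quadratic functions, and we prove no upper bound for $K<\kappa$. The slow and divergent runs start from specially chosen pairs and need not be typical. Theorem 3 leaves the values $\sec^2(\pi/j)$ undecided.

## 6 Conclusion

Polyak's local convergence rate survives when $L$ is replaced by the latest secant quotient, provided that the ratio $\hat L_k/\hat\mu_k$ is held at $\kappa$. This lowers the worst-case rate on quadratics from $1-O(1/\kappa)$ for the rule of Saab et al. to $\rho_*$, the best possible for continuous secant rules. It remains open whether a secant rule with no information about $\kappa$ can accelerate on all quadratics.

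## Appendix

Appendix A contains three lemmas on scalar recurrences. Appendices B–E prove Proposition 1 and Theorems 1–3. Throughout, $x^*=0$.

## Appendix A: Preliminaries

Let $f(x)=\frac12x^THx$ with $\kappa\le K$, and put

$$x_k=(-\rho)^ku_k,\qquad v_k=\rho u_k+u_{k-1},\qquad A=\frac{(1+\rho)^2}{\rho}=\frac{4K}{K-1}.$$

Then $\Delta x_k$ is a nonzero multiple of $v_k$. Algorithm 1 and (6) become

$$u_{k+1}-2u_k+u_{k-1}=A(H/\ell_k-I)u_k,\tag{11}$$

$$\langle v_k,Hv_k\rangle\le\ell_k\|v_k\|^2,\qquad\ell_k\langle v_k,Hv_k\rangle\le\|Hv_k\|^2.\tag{12}$$

We use coordinates in an orthonormal eigenbasis of $H$. Fix an eigenvalue $b$ and set $V_k=A(b/\ell_k-1)$. A coordinate $y$ of $u$ with eigenvalue $b$ satisfies

$$y_{k+1}+y_{k-1}=(2+V_k)y_k.\tag{13}$$

Now let $\xi$ be a coordinate with eigenvalue $\theta b$, where $\theta\in[1/K,1]$. Since $A(1-\theta)\in[0,4]$, we can define $\omega\in[0,2]$ and $\phi\in[0,\pi]$ by $\omega=2\sin(\phi/2)=\sqrt{A(1-\theta)}$. Then

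$$\xi_{k+1}+\xi_{k-1}=(2\cos\phi+\theta V_k)\xi_k.\tag{14}$$

Write $M_k=\max\{|\xi_k|,|\xi_{k-1}|\}$. The lemmas below use standard tools for Jacobi recurrences: Wronskians and variation of constants (Teschl, 2000), and Prüfer amplitudes (Kiselev et al., 1998).

Call an index $k$ *outward* if $y_k(y_k-y_{k-1})\ge0$.

**Lemma 1** *If $k$ is outward and $V_k\ge0$, then $y_ky_{k+1}\ge0$, $|y_{k+1}|\ge|y_k|$, and $k+1$ is outward.*

*Proof* After a change of sign, $y_k\ge0$ and $y_k\ge y_{k-1}$. Then $y_{k+1}-y_k=y_k-y_{k-1}+V_ky_k\ge0$. □

**Lemma 2** *Let $V_k\ge0$ for $0\le k<n$, and let $y_0>0$ and $y_{-1}\le y_0$. Put $T_n=\sum_{k=0}^{n-1}V_ky_k/y_{k+1}$ and $c_n=\min\{2n+1,\,2/\sin\phi\}$. Then*

$$|\xi_n|\le c_nM_0\,\frac{y_n}{y_0}\,\exp\big(-(1-\theta)T_n\big).$$

*Proof* Let $z$ solve $z_{k+1}+z_{k-1}=(2+\theta V_k)z_k$ with the same initial values as $y$. By Lemma 1, $y_k$ and $z_k$ are positive for $0\le k\le n$.

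Put $G_m=\sin(m\phi)/\sin\phi$, extended by continu, so that $|G_m|\le\min\{m,1/\sin\phi\}$. Variation of constants gives

$$\xi_k=G_{k+1}\xi_0-G_k\xi_{-1}+\sum_{j=0}^{k-1}G_{k-j}\,\theta V_j\xi_j,$$

$$z_k=y_0+k(y_0-y_{-1})+\sum_{j=0}^{k-1}(k-j)\,\theta V_jz_j.$$

By induction, $|\xi_k|\le c_nM_0z_k/y_0$ for $0\le k\le n$.

The Wronskian $W_k=z_ky_{k-1}-z_{k-1}y_k$ satisfies $W_0=0$ and $W_{k+1}=W_k-(1-\theta)V_kz_ky_k$. Hence $W_{k+1}\le-(1-\theta)V_kz_ky_k$. Dividing by $y_ky_{k+1}$,

$$\frac{z_{k+1}}{y_{k+1}}\le\frac{z_k}{y_k}\Big(1-(1-\theta)V_k\frac{y_k}{y_{k+1}}\Big).$$

Therefore $z_n\le y_n\exp(-(1-\theta)T_n)$. □

**Lemma 3** *Let $1/(K-1)\le\theta<1$, and let $V_k\ge0$ for $m\le k<n$. Then $\sin\phi>0$ and*

$$M_n\le\frac{2K}{\omega}\,M_m\prod_{k=m}^{n-1}\min\Big\{1+\frac{V_k}{\omega},\ \exp\frac{V_k}{2\omega}\Big\}.$$

*Proof* The hypothesis on $\theta$ gives $\cos^2(\phi/2)=(K\theta-1)/(K-1)\ge\theta^2$. Thus $\sin\phi\ge\theta\omega\ge\omega/K$.

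Let $Q_k=\xi_k^2+\xi_{k-1}^2-2\xi_k\xi_{k-1}\cos\phi$, so that $M_k\sin\phi\le\sqrt{Q_k}\le2M_k$. With $X=\xi_k\cos\phi-\xi_{k-1}$ and $Y=\xi_k\sin\phi$,

$$Q_k=X^2+Y^2,\qquad Q_{k+1}=(X+tY)^2+Y^2,\qquad t=\frac{\theta V_k}{\sin\phi}\le\frac{V_k}\omega.$$

The map $(X,Y)\mapsto(X+tY,Y)$ has norm $t/2+\sqrt{1+t^2/4}\le\min\{1+t,\exp(t/2)\}$. Multiplying these bounds proves the lemma. □

## Appendix B: Proof of Proposition 1

We add momentum to the two-eigenvalue orbits of Akaike (1959) and Li and Sun (2021).

Let $p\in[0,1]$ be the share of $\|\Delta x_k\|^2$ in the second coordinate. The rule's output $(\alpha,\beta)$ is a continuous function of $p$, and so is $S=2(1+\beta)/\alpha$. Call $p$ *balanced* in any of these cases:

- $p=0$ and $S\ge L+\mu$;
- $p=1$ and $S\le L+\mu$;
- $0<p<1$ and $S=L+\mu$.

A balanced $p$ exists by the intermediate value theorem. Fix one. Put $t=1+\beta-\alpha\mu$ if $p<1$, and $t=\alpha L-1-\beta$ if $p>0$. The two definitions agree when both apply, and

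$$t\ge(1+\beta)\frac{\kappa-1}{\kappa+1}.$$

Let $r$ be the largest modulus of a root of $z^2-tz+\beta$. The recurrence $\sigma_{k+1}=t\sigma_k-\beta\sigma_{k-1}$ has a nowhere zero real solution with $\limsup|\sigma_k|^{1/k}=r$. For real roots take $\sigma_k=r^k$, and for complex roots take a solution with generic phase. For $k\ge0$ set

$$s_k=\sigma_k\big(\sqrt{1-p},\,(-1)^k\sqrt p\big),\qquad x_k=(\alpha H)^{-1}(\beta s_k-s_{k+1}),$$

and let $x_{-1}=x_0-s_0$.

For $k\ge1$ we have $s_{k+1}=((1+\beta)I-\alpha H)s_k-\beta s_{k-1}$, so $\Delta x_k=s_k$ for all $k\ge0$. The share is always $p$, and $s_{k+1}=\beta s_k-\alpha Hx_k$. Thus $(x_k)$ is a run of the rule, with rate at least $r$.

Assume $r<1$, since otherwise both claims hold. We have $\beta\le r^2$ and $t\le r+\beta/r$. Hence

$$\frac{\kappa-1}{\kappa+1}\le\frac{r+\beta/r}{1+\beta}\le\frac{2r}{1+r^2},$$

which gives $r\ge\rho_*$ and proves (P1). The same inequalities give

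$$(1-r)(1-\sqrt\beta)\le(1-r)(1-\beta/r)\le1+\beta-t\le\frac{2(1+\beta)}{\kappa+1}.\tag{15}$$

For (P2), formula (2) yields $S=\hat L+\hat\mu$ and $\sqrt\beta\le|\hat L-\hat\mu|/S$. We find a balanced $p$ with $\sqrt\beta\le2/(\kappa+1)$. At $p=0$ we have $\hat L-\hat\mu=\mu$, so $p=0$ serves if it is balanced.

Otherwise, let $m=(L+\mu)/2$ and $g=(L-\mu)/2$. At $p=1/2$ we have $\hat L\ge\sqrt{m^2+g^2}$ and $\hat\mu\ge g$. Since $\kappa\ge7$ means $g\ge3m/4$, this gives $S\ge2m$. Hence $S=2m$ at some $p\in(0,1/2]$.

There, write $\hat L=m+\varepsilon$ and $\hat\mu=m-\varepsilon$. By (3),

$$(m-\varepsilon)^2=(1-p)(g+\varepsilon)^2+p(g-\varepsilon)^2,$$

that is, $2\varepsilon\,(m+g(1-2p))=L\mu$. Thus $0<\varepsilon\le\mu$, and $\sqrt\beta\le\varepsilon/m\le2/(\kappa+1)$.

Now (15) gives $1-r\le2(1+\beta)/(\kappa-1)\le2/(\kappa-2)$. □

## Appendix C: Proof of Theorem 1

The proof is a rescaling argument. A failure of (7) produces a nonzero solution of (11)–(12) that decays exponentially in backward time, and we show that none exists.

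Let $H=\nabla^2f(0)$. A *backward orbit* is a sequence $(u_k)_{k\le0}$, together with numbers $\ell_k\in[\mu/2,2L]$, satisfying (11) and (12) for all $k\le-1$. This class is closed under scaling, backward shifts and termwise limits.

When $v_k=0$, condition (12) says nothing about $\ell_k$. The first lemma disposes of such indices.

**Lemma 4** *Let $u$ be a nonzero backward orbit with $u_k\to0$ as $k\to-\infty$. Among its coordinates that are not identically zero, let $y$ have the largest eigenvalue $b$. Then, up to sign, $0<y_{k-1}\le y_k$ for all $k\le0$, and $V_k\ge0$ for all $k\le-1$.*

*Proof* Call $k$ a *rest* if $\rho y_k+y_{k-1}=0$. Two consecutive values of $y$ cannot vanish, so $y_ky_{k-1}<0$ at a rest. If $k\le-1$ is not a rest, then $v_k\ne0$, and (12) gives $\ell_k\le b$, that is, $V_k\ge0$.

Let $i<j$ be consecutive rests, with the sign chosen so that $y_i>0$. Since $V_i>-A$,

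$$y_{i+1}=(2+V_i+\rho)y_i>-y_i/\rho.$$

Hence $j\ge i+2$.

No index strictly between $i$ and $j$ is outward, because Lemma 1 would then give $y_{j-1}y_j\ge0$. Therefore $y_i>y_{i+1}>\dots>y_{j-1}>0>y_j$, and

$$(1+\rho)y_j=y_j-y_{j-1}\ge y_{j-1}-y_{j-2}>-y_i.$$

So $|y_j|<|y_i|$. Since $y_k\to0$ as $k\to-\infty$, there are only finitely many rests.

For all sufficiently negative $k$ we thus have $V_k\ge0$, and so $|y_{k+1}|+|y_{k-1}|\ge2|y_k|$. A convex sequence that is bounded at $-\infty$ is nondecreasing. Hence all sufficiently negative indices are outward and are not rests. By Lemma 1, this pair of properties passes from $k$ to $k+1$.

Consequently there are no rests, $|y_k|$ is nondecreasing, and $y_ky_{k+1}\ge0$ throughout. Finally, $y_k=0$ would force $y_{k-1}=0$, which is impossible. □

**Lemma 5** *If a backward orbit satisfies $\|u_k\|=O(R^k)$ as $k\to-\infty$ for some $R>1$, then it is zero.*

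*Proof* Suppose not. Among all counterexamples, for all $R>1$, take one with the fewest coordinates that are not identically zero. Let $y$ and $b$ be as in Lemma 4, and put $r_k=y_k/y_{k-1}\ge1$.

By (13), $V_k=r_{k+1}+1/r_k-2$. Using $r+1/r-2\ge\log^2r$ and the Cauchy–Schwarz inequality,

$$\sum_{k=-n}^{-1}V_k\ \ge\sum_{k=-n+1}^{0}\log^2r_k-1\ \ge\ \frac1n\log^2\frac{y_0}{y_{-n}}-1\ \ge\ cn\tag{16}$$

for some $c>0$ and all large $n$. The last step uses $y_{-n}=O(R^{-n})$.

If every nonzero coordinate had eigenvalue $b$, then (12) would give $V_k=0$ for all $k$, contradicting (16). So some nonzero coordinate $\xi$ has $\theta<1$. Shifting by one index if necessary, assume $\xi_0\ne0$.

The $V_k$ are bounded and $r_{k+1}\le2+V_k$. Hence (16) remains true, with a smaller $c$, when $V_k$ is replaced by $V_ky_k/y_{k+1}$. Lemma 2, applied from time $-n$ to time $0$, gives

$$y_{-n}\le\frac{y_0}{|\xi_0|}\,(2n+1)\exp\big(-(1-\theta)cn\big)\,U_n,\qquad U_n:=\max\{\|u_{-n}\|,\|u_{-n-1}\|\}.$$

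Thus $y_{-n}/U_n\to0$.

Fix $R'\in(1,R)$. The positive sequence $(R')^nU_n$ tends to zero. So there are infinitely many $n$ such that $(R')^mU_m\le(R')^nU_n$ for all $m\ge n$. For these $n$, the backward orbits $(u_{k-n}/U_n)_{k\le0}$ are bounded in norm by $(R')^k$.

A subsequence converges termwise, together with its numbers $\ell_{k-n}$, to a backward orbit $\bar u$. It satisfies $\|\bar u_k\|\le(R')^k$ and $\max\{\|\bar u_0\|,\|\bar u_{-1}\|\}=1$. Its $y$-coordinate vanishes, because $0<y_{k-n}\le y_{-n}=o(U_n)$. Every coordinate that vanished in $u$ also vanishes in $\bar u$. This contradicts minimality. □

*Proof of Theorem 1* Fix a ball around $0$ on which the Hessian has spectrum in $[\mu/2,2L]$. While the iterates lie in this ball, (6) gives $\ell_k\in[\mu/2,2L]$. Consequently $E_k=\max\{\|x_k\|,\|x_{k-1}\|\}$ satisfies $E_{k+1}\le BE_k$ with $B=3+16\kappa$.

Suppose (7) fails for some $q$. Then for each large $n$ there is a run with $0<E_0\le n^{-2}$ and a first index $k_n$ such that $E_{k_n}>nq^{k_n}E_0$. All iterates up to $k_n$ have norm at most $B/n$. Also $k_n\to\infty$, because $n<(B/q)^{k_n}$. By the choice of $k_n$,

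$$E_{k_n+k}\le q^kE_{k_n}\qquad(-k_n\le k\le0).$$

Pass to a subsequence along which $x_{k_n+k}/E_{k_n}\to\bar x_k$ for each $k\le0$, and $\ell_{k_n+k}$ converges for each $k\le-1$. Since $\nabla f(x)=Hx+o(\|x\|)$, the equally rescaled gradients converge to $H\bar x_k$. The iteration and (6) therefore pass to the limit.

So $u_k=(-\rho)^{-k}\bar x_k$ is a nonzero backward orbit with $\|u_k\|\le(q/\rho)^k$. This contradicts Lemma 5 and proves (7).

For a quadratic, multiples of runs are runs, so (7) holds for every start. If both starting points lie on the line of one eigenvector, then (11) makes $u_k$ a nonzero affine function of $k$. Such a run has rate exactly $\rho$. □

## Appendix D: Proof of Theorem 2

Scale so that $L=D=1$. Take $b=1$ and $y_k=\langle u_k,e_L\rangle$. Fix $N$ and let $P=NK/\tau\ge2$. The letter $C$ denotes absolute constants.

**Basic bounds.** Since $K\ge2$, we have $4<A\le8$ and $\rho>1/6$. Since $\ell_k\in[1/\kappa,1]$, we have $0\le V_k\le4K$. By (8), $\tau\le y_0\le1$ and $-1\le y_{-1}\le0$. Equation (13) then gives $y_k-y_{k-1}\ge\tau$ for all $k\ge0$.

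Moreover $y_1\le6K$, and $y_{k+1}\le(2+V_k)y_k\le6Ky_k$ for $k\ge1$. Hence, for any $Y\ge1$,

$$\text{the first }m\ge1\text{ with }y_m\ge Y\text{ satisfies }y_m\le6KY.\tag{17}$$

Each term of $T_n$ is at most $1$, and the term with index $k\ge1$ is at least $\min\{V_k,1\}/3$. Applying Lemma 2 at $n$ and $n-1$, every coordinate satisfies

$$M_n\le9N\tau^{-1}M_0\,y_n\exp\big(-(1-\theta)T_n\big)\qquad(1\le n\le N).\tag{18}$$

The sum of $M_0^2$ over all coordinates is at most $2$. To prove (9), it therefore suffices to show $y_N\le\exp(C\log^2P)$.

For $0<\Omega\le1/20$, call $\Omega$ *cleared at time $n\ge1$* if

$$\sum_{\text{coordinates with }\omega>\Omega}M_n^2\le(\Omega y_n/100)^2.$$

Call $Y\ge1$ a *threshold for $\Omega$* if $\Omega$ is cleared at every $n\in[1,N]$ with $y_n\ge Y$.

For $n\ge1$ we have $\|v_n\|\ge y_n/6$, and each coordinate of $v_n$ is at most $2M_n$ in modulus. The first inequality of (12), with $\omega^2\le4$, gives

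$$A(1-\ell_n)\le\Omega^2+\frac{576}{y_n^2}\sum_{\omega>\Omega}M_n^2.\tag{19}$$

If $\Omega$ is cleared at time $n$, the right side is at most $1.06\,\Omega^2$. Then $\ell_n\ge0.99$, and

$$V_n\le1.08\,\Omega^2.\tag{20}$$

**Step 1: the level $1/20$ has a threshold $\exp(C\log^2P)$.** Consider the coordinates with $\omega>1/20$. They have $1-\theta\ge1/3200$. By (18), the level is cleared whenever $T_n\ge C_1\log P$, for a suitable absolute constant $C_1$.

Suppose instead that $T_n<C_1\log P$. Since $\log(1+20V_k)\le C\min\{V_k,1\}\log P$, Lemma 3 gives

$$M_n\le40K\,P^{C(1+T_n)}M_0\le\exp(C\log^2P)\,M_0.$$

So the level is cleared if $y_n\ge\exp(C\log^2P)$, with a larger $C$.

**Step 2: a cleared level slows the growth of $y$.** For $k\ge1$ let $w_k=1-y_{k-1}/y_k\in(0,1)$ and $\delta_k=y_k/y_{k-1}-1=w_k/(1-w_k)$. Equation (13) reads

$$V_k=w_{k+1}-w_k+w_{k+1}\delta_{k+1}.\tag{21}$$

Let $Y$ be a threshold for $\Omega$, and put $Y'=6K\Omega^{-4}Y$. We claim that

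$$w_n\le1.2\,\Omega\qquad\text{whenever }n\le N\text{ and }y_n\ge Y'.\tag{22}$$

Let $m\ge1$ be the first index with $y_m\ge Y$. If $m\le k<N$ and $w_{k+1}>1.2\,\Omega$, then (20) gives $V_k\le\frac34w_{k+1}\delta_{k+1}$. By (21),

$$w_k\ge w_{k+1}(1+\delta_{k+1}/4)\ge w_{k+1}(y_{k+1}/y_k)^{1/4}.$$

So if $w_n>1.2\,\Omega$ for some $n\in[m,N]$, backward induction gives $1>w_m\ge\Omega\,(y_n/y_m)^{1/4}$. With (17), this yields $y_n<Y'$ and proves (22).

**Step 3: passing to the next level.** Suppose also that $\Omega\ge1/(25N)$, and let $m'$ be the first index with $y_{m'}\ge Y'$. For $m'\le k\le N$, (22) gives $\delta_k\le1.28\,\Omega$. Also $w_k\le\log(y_k/y_{k-1})$. Summing (21),

$$\sum_{k=m'}^{n-1}V_k\le1.2\,\Omega+1.28\,\Omega\log\frac{y_n}{y_{m'}}\qquad(m'\le n\le N).$$

For a coordinate with $\omega>0.8\,\Omega$, Lemma 3 and (18) give

$$M_n\le\frac{2.5K}{\Omega}\exp(3/4)\Big(\frac{y_n}{y_{m'}}\Big)^{4/5}M_{m'}\le\frac{48P}{\Omega}\,M_0\,y_n\Big(\frac{y_{m'}}{y_n}\Big)^{1/5}.$$

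Since $y_{m'}\le6KY'$ and $1/\Omega\le25P$, it follows that $P^CY$ is a threshold for $0.8\,\Omega$.

**Step 4: conclusion.** Start from Step 1 and apply Step 3 at most $C\log P$ times. We reach a level $\Omega\in[1/(25N),1/(20N)]$ with threshold $Y\le\exp(C\log^2P)$. By (17) and (22),

$$y_N\le6KY'(1-0.06/N)^{-N}\le\exp(C\log^2P).$$

This proves (9). For the iteration count, write $N=t\sqrt K$. Then $\rho^N\le\exp(-2t)$, while $C\log^2(NK/\tau)\le t+C'\log^2(K/\tau)$ for $t\ge1$ and an absolute constant $C'$.

It remains to show that $\ell_n\to1$. Consider a coordinate $\xi$ with $\theta<1$. If $T_n\to\infty$, Lemma 2 with $c_n\le2/\sin\phi$ gives $\xi_n/y_n\to0$. Otherwise $\sum_kV_k<\infty$, so $\xi$ is bounded by Lemma 3, while $y_n\ge n\tau$. In both cases $M_n/y_n\to0$. Since $\Omega>0$ in (19) is arbitrary, $\ell_n\to1$. □

## Appendix E: Proof of Theorem 3

For $\gamma<1$, start on the third axis, where $\hat L_k=\gamma$. If $\kappa>\gamma/(1-\gamma)$, then $\alpha_k>2(1+\rho^2)$. The recurrence has a characteristic root below $-1$, which gives the required run.

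Now let $\gamma>1$. Write $a_0=4/\gamma=2-2\cos\vartheta$ with $\vartheta\in(0,\pi)$, and put $\chi=\pi-\vartheta$. Then $\gamma=\sec^2(\chi/2)$.

**An ideal cycle.** There is an integer $n\ge2$ with $n\chi\in(0,\chi/2)$ modulo $\pi$. This is clear if $\chi/\pi$ is irrational. If $\chi/\pi=p/m$ in lowest terms, the hypothesis on $\gamma$ says that $p\ge3$, and the residue $\pi/m$ qualifies. Take the least such $n$. Then $\sin(j\vartheta)\ne0$ for $1\le j<n$, since otherwise $n-j$ would qualify.

The angle $\psi=(n-\frac12)\vartheta$ lies in $(-\pi/2,-\vartheta/2)$ modulo $\pi$. Therefore

$$a_*:=1-\cos\vartheta-\sin\vartheta\tan\psi>a_0.$$

For $t>0$ put $a(t)=a_0\sqrt{1+t^{-2}}$, and define

$$\bar y_0=1,\qquad\bar y_1=1-a(t),\qquad\bar y_{k+1}=(2-a_0)\bar y_k-\bar y_{k-1}\quad(1\le k<n).$$

Let $t_*$ solve $a(t_*)=a_*$. At $t=t_*$ we have $\bar y_k=\cos(\psi-k\vartheta)/\cos\psi$. Hence

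$$|\bar y_n|=\frac{\cos(\vartheta/2)}{|\cos\psi|}>1,\qquad\Delta\bar y_k=\frac{2\sin((n-k)\vartheta)\sin(\vartheta/2)}{\cos\psi}.$$

So $\Delta\bar y_n=0$, while $\Delta\bar y_k\ne0$ for $1\le k<n$. As a function of $a(t)$, the quantity $\Delta\bar y_n$ is affine, with slope $-\cos\psi/\cos(\vartheta/2)\ne0$.

We can therefore choose $g>1$ and an interval $J=[t_-,t_+]\subset(0,\infty)$ around $t_*$ with two properties:

- On $J$, we have $|\bar y_n|>g$ and $\Delta\bar y_k\ne0$ for $1\le k<n$.
- At $t_-$ and $t_+$, the values of $\Delta\bar y_n$ are nonzero and of opposite sign.

**Following the cycle.** Write $x_k=(z_k,y_k)\in\mathbb R^2\times\mathbb R$. We use only starts with $z_{-1},z_0$ linearly independent. Since $\det(z_k,z_{k+1})=\rho^2\det(z_{k-1},z_k)$, independence persists, and $\Delta z_k$ never vanishes. The run thus depends continuously on its start. With $t_k=\Delta y_k/\|\Delta z_k\|$,

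$$\alpha_k=\frac{(1+\rho)^2}{\gamma}\sqrt{\frac{1+t_k^2}{\kappa^{-2}+t_k^2}}.\tag{23}$$

By (1), the quantity $Z_k=\|\Delta z_k\|+\kappa^{-1/2}\|z_k\|$ satisfies

$$Z_{k+1}\le(1+\kappa^{-1/2})(1+\alpha_k\kappa^{-1/2})Z_k.\tag{24}$$

For $\eta>0$, call a state $(x_{-1},x_0)$ *good* if $t_0\in J$ and $Z_0\le\eta|y_0|$. Let $\eta\to0$ and $\kappa\to\infty$. Uniformly over good states, $\Delta y_0/y_0\to0$ and $\alpha_0-a(t_0)\to0$, while $\rho\to1$.

Induction on $k\le n$ now shows, uniformly, that

$$y_k/y_0-\bar y_k(t_0)\to0,\qquad Z_k\le(1+o(1))Z_0.$$

Indeed, for $1\le k<n$ the quantity $\Delta\bar y_k$ is bounded away from zero on $J$. Hence $|t_k|\to\infty$, so $\alpha_k\to a_0$ by (23), and (24) carries the induction forward.

Fix $\eta$ small enough. For all large $\kappa$, every good state then satisfies

$$|y_n|\ge g|y_0|,\qquad Z_n\le gZ_0\le\eta|y_n|.$$

If moreover $t_0=t_\pm$, then $|t_n|>t_+$, and $\Delta y_n/y_0$ has the sign of $\Delta\bar y_n(t_\pm)$.

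**An infinite run.** Call a continuous path of good states a *crossing* if $t_0$ equals $t_-$ at one end and $t_+$ at the other. A crossing exists: fix $z_{-1}$, $z_0$ and a large $y_0$, and vary $y_{-1}$.

Along any crossing, $y_0$ is nonzero and so has constant sign. Therefore $t_n$ passes from below $-t_+$ to above $t_+$, or the reverse. It follows that some closed subpath is mapped to a crossing by $n$ iterations.

Repeating this argument gives nested nonempty compact intervals of starting pairs. For a pair in their intersection, the state is good at every multiple of $n$. Thus $|y_{jn}|\ge g^j|y_0|$ for all $j$, and the rate is at least $g^{1/n}>1$. □
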